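# RIESZ ESTIMATORS ON FINE GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm `RIESZVAR(i)` of Aliprantis, Harris, and Tourky runs a linear regression in each cell of a grid and returns the best fitting sup-inf combination of the results. We study it with uniform regressors on a cube and normal errors, on regular or equal-count grids in which both the number of cells and the number of observations per cell diverge. We find a necessary and sufficient condition for its consistency, in sample mean square or in measure, at a Lipschitz regression function. With two or more regressors, we show that it is consistent at all bounded regression functions exactly in a narrow window, where the number of observations per cell is logarithmic, or nearly so, in the sample size.

## 1. Introduction

Suppose that we observe $n$ independent copies of a response $Y$ and a regressor $\mathbf X\in[0,1]^m$, and that we want a continuous piecewise linear estimate of $f(x)=\mathbb E(Y|\mathbf X=x)$. We may cut the cube into $k$ cells and fit an affine function $\hat g_i$ to the data of each cell by ordinary least squares (OLS). We may then select, among all functions of the form

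$$\hat f=\bigvee_{j}\bigwedge_{i\in E_j}\hat g_i,\qquad E_j\subseteq\{1,\dots,k\},\tag{$\mathcal R$}$$

one with the smallest residual sum of squares. These are the two modules of the algorithm `RIESZVAR(i)` of Aliprantis, Harris, and Tourky (2004). We ask which grids make this algorithm consistent.

Its authors prove consistency when $f$ is piecewise linear and the grid is fixed and sufficiently fine. The required fineness depends on the unknown regions of $f$, so one would like to let $k$ grow. They mention the regime $k\to\infty$, $k/n\to0$ in passing (their Example 7.2), and we know of no analysis of it.

We work in this regime, with $\mathbf X$ uniform, independent normal errors, and $f$ bounded. We treat both kinds of grid that they propose: the ***regular grid***, whose cells are congruent cubes, and the ***balanced grid***, whose cells hold nearly equal numbers of observations. Consistency will mean that, over all least squares solutions, the error tends to zero in probability. The error is either the mean square at the sample points or the distance in measure. This is weaker than the almost sure uniform convergence known for a fixed grid, and we do not determine when that stronger property holds.

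Let $r=n/k$. The answer depends on the quantity

$$\Delta_n=\begin{cases}\dfrac{r-(1-\frac1m)\log n}{(\log n)^{1-1/m}}&\text{for the regular grid,}\\[3mm] \log r-\dfrac{(m-1)\log n}{r}&\text{for the balanced grid.}\end{cases}\tag{$\Delta$}$$

We prove the following.

(a) At any Lipschitz $f$, and so at any continuous piecewise linear $f$, the algorithm is consistent if and only if $\Delta_n\to\infty$ (Theorem 6.2).

(b) If $\Delta_n\to-\infty$, the estimator reproduces the noise: its mean squared residual tends to zero (Theorem 6.3).

(c) For $m\ge2$, the algorithm is consistent at every bounded Borel $f$ if and only if $\Delta_n\to\infty$ and $r=O(\log n)$. The same conditions are needed for consistency at every continuous $f$ (Theorem 6.5).

For $m=1$ the condition in (a) is automatic. For $m\geq2$ it is not. The critical number of observations per cell is asymptotic to $(1-\frac1m)\log n$ on the regular grid and to $(m-1)\log n/\log\log n$ on the balanced grid. Statement (c) is perhaps more unexpected. The choice $r\sim\log n$ works for every bounded $f$, while $r\sim(\log n)^2$ and $r\sim\sqrt n$, which give more accurate local regressions, both fail for some continuous $f$.

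The reason is that ($\mathcal R$) uses each fit on the whole cube. We show that overfitting is controlled by the *steepness index* of the fits, the least $h$ such that at most $h$ of them have slope greater than $h$. Least squares cannot overfit while $h=o(n^{1/m})$, however many fits there are. Steep fits come from rare cells whose observations lie near a hyperplane, and $\Delta_n$ measures how rare they are. On the other hand, moderately steep fits produced by noise are useful. They point in all directions and let ($\mathcal R$) approximate rough functions, which the accurate fits alone may be unable to do.

The closest statistical work concerns other estimators. Bagirov, Clausen, and Kohler (2009) obtain rates for max-min estimators with freely chosen coefficients, and Balázs (2026) obtains near-minimax rates for one with regularized slopes. For estimators that use each local fit only on its own cell, see Nobel (1996) and Cattaneo, Farrell, and Feng (2020). The instability of local linear fits was studied by Seifert and Gasser (1996), and nearly singular random designs by Mourtada (2022). The role of the scale $n^{1/m}$ for Lipschitz classes is familiar; see von Luxburg and Bousquet (2004).

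On the combinatorial side, Zanotti (2025) shows that a function of the form ($\mathcal R$) has $O(k^{m+1})$ pieces and that this exponent is sharp. The underlying count of cells in an arrangement bounds the number of such functions by $\exp O(k^{m+1})$. This is useful only for $k=o(n^{1/(m+1)})$, whereas (a) allows $k$ to come within a logarithmic factor of $n$.

We close the paper with two simple modifications of the algorithm, each of which removes the condition in (a).

## 2. Lattices of affine functions

This section contains three deterministic lemmas. Let $\mathcal X=[0,1]^m$. We write $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ for the Euclidean, sum, and maximum norms of a vector, and $\|\cdot\|_\infty$ for the sup norm on $\mathcal X$. The **slope** of an affine function $g$ is $|\nabla g|$.

For a finite set $F$ of affine functions, $F^{\vee\wedge}$ is the finite lattice that $F$ generates under pointwise suprema and infima. We often use the fact that if each argument of a sup-inf formula changes by at most $\delta$, then so does its value. The truncation $[g]_M=(g\wedge M)\vee(-M)$ commutes with $\vee$ and $\wedge$.

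**Definition 2.1.** *The **steepness index** $h(F)$ is the least integer $h\ge0$ such that at most $h$ members of $F$ have slope greater than $h$.*

The definition imitates the citation index of Hirsch (2005). Divide $\mathcal X$ into $K^m$ congruent cubes, and let $\operatorname{osc}_K(\phi)$ be the average over these cubes $Q$ of $\sup_Q\phi-\inf_Q\phi$.

**Lemma 2.2.** *If $g\in F^{\vee\wedge}$ and $M>0$, then $\operatorname{osc}_K([g]_M)\le(\sqrt m+2mM)\,h(F)/K$.*

*Proof.* Let $h=h(F)$. On each cube, the oscillation of $[g]_M$ is at most the largest oscillation of the functions $[a]_M$, $a\in F$. Those with slope at most $h$ oscillate by at most $\sqrt m\,h/K$.

Let $a$ be one of the remaining functions, of which there are at most $h$. After reflecting coordinates, $[a]_M$ is nondecreasing in each variable. Its oscillation on a cube is then the difference of its values at the top and bottom corners. The cubes form at most $mK^{m-1}$ chains in the direction $(1,\dots,1)$, and along each chain these differences telescope to at most $2M$. Hence $\operatorname{osc}_K([a]_M)\le2mM/K$. Adding these bounds proves the lemma. ■

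Let $\operatorname{Lip}(\Lambda,H)$ be the set of functions $\phi\colon\mathcal X\to[-H,H]$ satisfying $|\phi(x)-\phi(y)|\le\Lambda|x-y|_\infty$. The next lemma is a perturbed form of the cone formula of McShane (1934), which is used for max-min approximation by Luo and Fan (2021) and Balázs (2026).

**Lemma 2.3.** *Let $Z\subseteq\mathcal X$ be finite and $\delta/\Lambda$-dense for $|\cdot|_\infty$. Assume that for every $y\in Z$, every $b\in\delta\mathbb Z\cap[-H,H]$, and every $e\in\{\pm e_1,\dots,\pm e_m\}$, some $g\in F$ satisfies*

$$|g(y)-b|\le\delta\quad\text{and}\quad|\nabla g-2\Lambda e|_1\le\Lambda.\tag{$\star$}$$

*Then every $\phi\in\operatorname{Lip}(\Lambda,H)$ is within uniform distance $6\delta$ of $F^{\vee\wedge}$.*

*Proof.* For $y\in Z$ choose $b$ within $\delta$ of $\phi(y)$, and let $P_y$ be the infimum of $2m$ functions given by ($\star$), one for each $e$. Choosing $e$ with $e\cdot(x-y)=-|x-y|_\infty$ gives

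$$P_y(x)\le\phi(y)+2\delta-\Lambda|x-y|_\infty\le\phi(x)+2\delta .$$

If $|x-y|_\infty\le\delta/\Lambda$, then also $P_y(x)\ge\phi(y)-2\delta-3\Lambda|x-y|_\infty\ge\phi(x)-6\delta$. So $\bigvee_{y\in Z}P_y$ is the required function. ■

Now let $f$ be Lipschitz on $\mathcal X$. At almost every $z$ it has a tangent $T_z(x)=f(z)+\nabla f(z)\cdot(x-z)$. Let $\mathcal T$ be the support of the distribution of $T_z$ when $z$ is uniform. It is a compact set of affine functions.

Ovchinnikov (2001) represents a $C^1$ function as a sup-inf of its tangents; for Lipschitz maps and generalized differentials see Guillen and Schwab (2019). We need the following variant.

**Lemma 2.4.** *For every $\delta>0$ there are a finite set $F\subseteq\mathcal T$ and $g\in F^{\vee\wedge}$ with $\|g-f\|_\infty\le\delta$.*

*Proof.* We claim that for all $x,y\in\mathcal X$ some $T_{xy}\in\mathcal T$ satisfies $T_{xy}(x)\le f(x)$ and $T_{xy}(y)\ge f(y)$. By compactness it suffices to treat almost all pairs. By Fubini's theorem we may thus assume that for almost every $s\in[0,1]$ the tangent at $z_s=(1-s)x+sy$ exists and lies in $\mathcal T$.

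Put $\phi(s)=f(z_s)-(1-s)f(x)-sf(y)$ and fix $\eta>0$. The Lipschitz function $[\phi]_\eta$ vanishes at $0$ and $1$. So $\phi'$ has integral zero over the set $\{|\phi|<\eta\}$, which has positive measure. Hence there is an $s$ with $|\phi(s)|<\eta$, $\phi'(s)\ge0$, and $T=T_{z_s}\in\mathcal T$. Then

$$T(x)-f(x)=\phi(s)-s\phi'(s)<\eta,\qquad T(y)-f(y)=\phi(s)+(1-s)\phi'(s)>-\eta .$$

Letting $\eta\to0$ proves the claim.

For a finite set $Z\subseteq\mathcal X$, the function $\bigvee_{y\in Z}\bigwedge_{x\in Z}T_{xy}$ agrees with $f$ on $Z$, and its Lipschitz constant is at most that of $f$. Take $Z$ sufficiently dense. ■

## 3. Least squares over a lattice

We next fix the statistical model and give two facts about least squares that do not depend on how the affine functions were obtained.

**Definition 3.1.** *In the **regression model** we have $Y_t=f(\mathbf X_t)+\varepsilon_t$ for $t=1,\dots,n$. The $\mathbf X_t$ are uniform on $\mathcal X$, the $\varepsilon_t$ are $N(0,\sigma^2)$ with $\sigma>0$, and all are independent. The function $f$ is Borel and $|f|\le B$.*

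We write $\langle u,v\rangle_n=\frac1n\sum_tu_tv_t$ and $\|u\|_n^2=\langle u,u\rangle_n$, where functions are evaluated at the $\mathbf X_t$. Convergence in measure is metrized by $d(g,f)=\int_{\mathcal X}(|g-f|\wedge1)\,dx$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. "With high probability" means with probability tending to one.

**Theorem 3.2.** *Let $F_n$ be finite sets of affine functions, depending on the data in any way, with $h(F_n)=o_p(n^{1/m})$. If $\hat f_n\in F_n^{\vee\wedge}$ satisfies $\|Y-\hat f_n\|_n\le\|\varepsilon\|_n+o_p(1)$, then $\|\hat f_n-f\|_n\to0$ and $d(\hat f_n,f)\to0$ in probability.*

*Proof.* Choose non-random integers $K=K_n\to\infty$ with $K^m/n\to0$ and $h(F_n)/K=o_p(1)$. By Lemma 2.2, $\operatorname{osc}_K([\hat f_n]_M)=o_p(1)$ for each $M$.

For $\xi_t$ equal to $1$, $\varepsilon_t$, or $|\varepsilon_t|$, let

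$$W(\xi)=\sum_Q\big|\langle\xi,\mathbf 1_Q\rangle_n-K^{-m}\mathbb E\xi_1\big|,$$

the sum running over the $K^m$ cubes. Each term has second moment at most $K^{-m}\mathbb E\xi_1^2/n$, so $\mathbb EW(\xi)\le C(K^m/n)^{1/2}\to0$. Replacing a bounded function $\phi$ on each cube by its value at the center gives

$$\Big|\langle\xi,\phi\rangle_n-\mathbb E\xi_1\int\phi\Big|\le2\,\mathbb E|\xi_1|\operatorname{osc}_K(\phi)+\|\phi\|_\infty\big(W(\xi)+2W(|\xi|)\big).\tag{3.1}$$

This holds for all $\phi$ at once, so $\phi$ may depend on the data. Since $\langle\varepsilon,f\rangle_n=o_p(1)$, we get $\langle\varepsilon,[\hat f_n]_M-f\rangle_n=o_p(1)$.

Fix $M>B$, and put $u=\hat f_n-f$ and $v=\hat f_n-[\hat f_n]_M$. The hypothesis gives

$$\|u\|_n^2\le2\langle\varepsilon,u\rangle_n+o_p(1)=2\langle\varepsilon,v\rangle_n+o_p(1).$$

Where $v\ne0$ we have $|u|\ge|v|$ and $|u|\ge M-B$. Hence $2\varepsilon_tv_t\le\frac12u_t^2+2\varepsilon_t^2\mathbf 1\{4|\varepsilon_t|>M-B\}$, and so

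$$\|u\|_n^2\le4\,\mathbb E\big[\varepsilon_1^2;\,4|\varepsilon_1|>M-B\big]+o_p(1).$$

As $M$ is arbitrary, the first conclusion follows.

For the second take $M=B+1$, so that $d(\hat f_n,f)\le\int|[\hat f_n]_M-f|$. Given $\eta>0$, choose a continuous $f_0$ with $\int|f-f_0|\le\eta$. Applying (3.1) with $\xi=1$ and $\phi=|[\hat f_n]_M-f_0|$ yields $d(\hat f_n,f)\le2\eta+\|u\|_n+o_p(1)$. ■

The lattice structure also forces a least squares solution to follow the data whenever it can.

**Lemma 3.3.** *Let $\hat f$ minimize $\|Y-\cdot\|_n$ over $F^{\vee\wedge}$, and let $g\in F^{\vee\wedge}$ satisfy $g(\mathbf X_t)\le Y_t$ for all $t$. Then $\hat f(\mathbf X_t)\ge g(\mathbf X_t)$ for all $t$, and $\hat f\vee g$ is also a minimizer.*

*Proof.* Passing from $\hat f$ to $\hat f\vee g$ strictly decreases the squared residual at each observation where $\hat f<g$, and changes no other residual. ■

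## 4. Grids and local regressions

From now on $N=N_n$ is a non-random sequence of integers, $k=N^m$, and $r=n/k$. **We always assume that $N\to\infty$ and $r\to\infty$.** All results apply equally along subsequences.

**Definition 4.1.** *The **regular grid** divides $\mathcal X$ into $k$ congruent cubes. The **balanced grid** is built from $\mathcal X$ in $m$ rounds. In round $i$, each current box with $b-1$ observations in its interior is cut orthogonally to the $i$th axis, through the observations whose $i$th coordinates have ranks $\lfloor\ell b/N\rfloor$, $\ell=1,\dots,N-1$.*

*For a cell $Q$ of either grid, $J_Q$ is the number of observations in its interior. If $J_Q\ge m+1$, the **fit** $\hat g_Q$ is the affine OLS regression on these observations. The set of all fits is denoted by $F_n$.*

The balanced cells are statistically equivalent blocks in the sense of Tukey (1947), and they satisfy $r-2\le J_Q\le r$. Let $\mathcal G$ be the $\sigma$-algebra generated by the cells and by the allocation of the indices $t$ to them. For either grid, given $\mathcal G$, the regressors inside the cells are independent and uniform on their cells. For the balanced grid this follows round by round from the corresponding property of uniform order statistics, since round $i$ looks only at $i$th coordinates.

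Call a cell **round** if all its sides lie in $[\frac1{2N},\frac2N]$, and **standard** if in addition $r/2\le J_Q\le2r$.

**Lemma 4.2.** *For either grid we have the following.*

1. *Each cell fails to be standard with probability at most $Ce^{-cr}$. The expected total volume of the non-standard cells is also at most $Ce^{-cr}$.*
2. *The shortest side $w$ of a balanced cell $Q$ satisfies $\mathbb E(Nw)^{-s}\le C^s$ for all integers $1\le s\le J_Q$.*

*Proof.* For the regular grid, (1) is Chernoff's bound. The sides of a given balanced cell are independent. The $i$th side $L$ has the $\mathrm{Beta}(a,b-a)$ distribution, where $b-1$ and $a-1$ count the observations in the relevant box before and after round $i$. Here $a\ge J_Q+1$ and $|a-b/N|<1$.

Since $\mathbb P(L\le x)=\mathbb P(\mathrm{Bin}(b-1,x)\ge a)$, Chernoff's bound again gives the first claim. The second follows from the Cauchy–Schwarz inequality and $\mathbb EL^2\le C/N^2$. Finally,

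$$\mathbb EL^{-s}=\prod_{j=1}^s\frac{b-j}{a-j}\le\Big(\frac{eb}{a-1}\Big)^s\le(CN)^s,$$

and summing over the $m$ sides gives (2). ■

The next two lemmas concern a single box $Q\subseteq\mathcal X$, with center $z$ and sides $w_1,\dots,w_m$. We draw $J$ independent regressors uniformly from $Q$, generate responses as in Definition 3.1, and let $\hat g$ be the OLS fit. Put

$$U_t=\Big(\frac{X_{t,i}-z_i}{w_i}\Big)_{i=1}^m,\qquad V_t=(1,U_t),\qquad\theta_Q(g)=\big(g(z),w_1\partial_1g,\dots,w_m\partial_mg\big).$$

Then $U_t$ is uniform on $[-\frac12,\frac12]^m$, and $g(\mathbf X_t)=V_t\cdot\theta_Q(g)$ for every affine $g$.

The first lemma is a small-ball estimate of the type studied by Mourtada (2022). We prove it because the exact coefficient of $J$ in the exponent determines our thresholds.

**Lemma 4.3.** *If $J\ge m+1$ and $w=\min_iw_i$, then $\mathbb P(|\nabla\hat g|>\Lambda)\le C^J(\Lambda w)^{m-J}$ for all $\Lambda>0$, where $C$ depends only on $m,\sigma,B$.*

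*Proof.* Fix a unit vector $v=(v_0,v')\in\mathbb R^{m+1}$. We first check that for all $s>0$,

$$\mathbb P\Big(\sum_t(V_t\cdot v)^2\le Js^2\Big)\le(Cs)^J.$$

If $|v'|\ge1/(2\sqrt m)$, then $V_t\cdot v$ has a density bounded by $2m$, and the ball of radius $s\sqrt J$ in $\mathbb R^J$ has volume at most $(Cs)^J$. Otherwise $|V_t\cdot v|\ge\frac12$, and the bound is trivial.

For $s\le1$ the unit sphere has an $s$-net with at most $Cs^{-m}$ points, and $|V_t|\le\sqrt{m+1}$. Consequently

$$\mathbb P\Big(\min_{|v|=1}\sum_t(V_t\cdot v)^2\le Js^2\Big)\le C^Js^{J-m},\tag{4.1}$$

and this is trivially true for $s>1$ as well.

The vector of fitted values is a projection of the vector of responses. So its length is at most $\rho\sqrt J$, where $\rho=B+(J^{-1}\sum_t\varepsilon_t^2)^{1/2}$. If $|\nabla\hat g|>\Lambda$, then $|\theta_Q(\hat g)|>\Lambda w$, and the event in (4.1) occurs with $s=\rho/(\Lambda w)$. To finish, note that $\rho$ is independent of the regressors and that chi-squared moments give $\mathbb E\rho^{J-m}\le C^J$. ■

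**Lemma 4.4.** *There are positive constants $J_0,c_0,C_0$, depending only on $m$ and $\sigma$, with the following property. Let $J\ge J_0$, let $a$ be affine, and let the mean of $(f-a)^2$ over $Q$ be at most $\omega^2$. Then:*

1. *The density of $\theta_Q(\hat g-a)$ at $\theta$ is at least $c_0J^{(m+1)/2}\exp\{-C_0J(|\theta|^2+\omega^2)\}$.*
2. *With probability at least $\frac14$ we have $|\theta_Q(\hat g-a)|\le C_0(\omega+J^{-1/2})$.*

*Proof.* The matrix $\Sigma=J^{-1}\sum_tV_tV_t'$ has mean $\operatorname{diag}(1,\frac1{12},\dots,\frac1{12})$. By the law of large numbers and Markov's inequality, for $J\ge J_0$ there is probability at least $\frac12$ that its eigenvalues lie in $[\frac1{24},2]$ and that $J^{-1}\sum_t(f-a)^2(\mathbf X_t)\le4\omega^2$.

Given such regressors, $\theta_Q(\hat g-a)$ is normal with covariance $\sigma^2(J\Sigma)^{-1}$ and with a mean $\mu$ satisfying $\mu'\Sigma\mu\le4\omega^2$. Part (1) follows from $(\theta-\mu)'\Sigma(\theta-\mu)\le4|\theta|^2+8\omega^2$, and part (2) from Chebyshev's inequality. ■

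Our estimates for the two grids will differ only through the generating function of $J_Q$. Let $G_n(s)=e^{-r(1-s)}$ for the regular grid and $G_n(s)=s^r$ for the balanced grid, and put

$$D_n(\alpha)=n^{1-1/m}\,G_n(\alpha r^{-1/m}),\qquad\alpha>0 .$$

The following calculation is the source of ($\Delta$).

**Lemma 4.5.** *For either grid we have the following.*

1. *If $\Delta_n\to\infty$, then $r^2D_n(\alpha)\to0$ for every $\alpha$.*
2. *If $\sup_n\Delta_n<\infty$, then $m\ge2$, $r=O(\log n)$, and $D_n(\alpha)/(\log n)^3\to\infty$ for some $\alpha$. If $\Delta_n\to-\infty$, this limit holds for every $\alpha$.*

*Proof.* For $m=1$ the quantity $\Delta_n$ equals $r$ or $\log r$, so it tends to infinity, and (1) is immediate. Let $m\ge2$, $\gamma=1-1/m$, and $L=\log n$. An upper bound on $\Delta_n$ clearly forces $r=O(L)$.

For the regular grid,

$$\log D_n(\alpha)=\gamma L-r+\alpha r^\gamma=\alpha r^\gamma-\Delta_nL^\gamma .$$

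This is at most $\alpha r^\gamma-r/2$ if $r\ge2L$, and at most $(2\alpha-\Delta_n)L^\gamma$ otherwise, which gives (1). It is at least $\gamma L/2$ if $r\le\gamma L/2$, and at least $(\alpha/4-\Delta_n)L^\gamma$ otherwise, which gives (2).

For the balanced grid,

$$\log D_n(\alpha)=\gamma L+r\log\alpha-\tfrac rm\log r=r\big(\log\alpha-\Delta_n/m\big).$$

This gives (1). For (2), take any $\alpha$ with $\log\alpha-\Delta_n/m\ge1$ for large $n$. Then the expression is eventually at least $\gamma L/2$ if $r\le\sqrt L$, and at least $\sqrt L$ otherwise. ■

## 5. The lattice generated by the fits

We now describe $F_n^{\vee\wedge}$. The first result limits its size.

**Lemma 5.1.** *If $\Delta_n\to\infty$, then $h(F_n)=o_p(n^{1/m})$.*

*Proof.* Fix $\eta>0$, and put $\Lambda=\eta n^{1/m}$ and $u=\Lambda/N=\eta r^{1/m}$. Apply Lemma 4.3 given $\mathcal G$, followed by Lemma 4.2(2) for the balanced grid. The expected number of fits with slope above $\Lambda$ is then at most

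$$u^m\sum_Q\mathbb E\,(C/u)^{J_Q}.$$

For $0<s\le1$ we have $\mathbb Es^{J_Q}\le s^{-2}G_n(s)$ on either grid. Since $u\to\infty$ and $ku^m=\eta^mn$, the expected number is $O\big(n^{1/m}r^2D_n(C/\eta)\big)$. By Lemma 4.5 this is $o(n^{1/m})$. Hence $h(F_n)\le\lceil\Lambda\rceil$ with high probability. ■

On a fine grid most slopes are poorly estimated. Still, there are so many cells that a few fits are accurate by chance.

**Lemma 5.2.** *If $f$ is Lipschitz and $T\in\mathcal T$, then $\min_{g\in F_n}\|g-T\|_\infty=o_p(1)$. Consequently $\min_{g\in F_n^{\vee\wedge}}\|g-f\|_\infty=o_p(1)$.*

*Proof.* Fix $\eta>0$. There are $\rho>0$ and a set $E$ of positive volume such that each $x\in E$ satisfies $\|T_x-T\|_\infty\le\eta$ and

$$|f(x')-T_x(x')|\le\eta|x'-x|_\infty\quad\text{whenever }|x'-x|_\infty\le\rho .$$

By Lemma 4.2, with high probability at least $ck$ standard cells meet $E$. Condition on $\mathcal G$, and let $Q$ be such a cell. Pick $x\in E\cap Q$ and apply Lemma 4.4 with $a=T_x$ and $\omega=2\eta/N$. Write $(\theta_0,\dots,\theta_m)=\theta_Q(\hat g_Q-T_x)$.

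If $\eta\sqrt r>N$, part (2) shows that $|\theta|\le C\eta/N$ with probability at least $\frac14$. If $\eta\sqrt r\le N$, then $J_Q(|\theta|^2+\omega^2)$ is bounded on the set where $|\theta_0|\le r^{-1/2}$ and $|\theta_i|\le\eta/N$ for $i\ge1$. By part (1), this set has probability at least $c(\eta\sqrt r/N)^m$. In either case the event implies, for large $n$, that $\|\hat g_Q-T\|_\infty\le C\eta$, where $C$ depends only on $m$ and $\sigma$.

The cells are conditionally independent. So the probability that all of them fail is at most $\exp(-c\min\{k,\eta^mr^{m/2}\})$, which tends to zero. The last assertion follows from Lemma 2.4. ■

Let us say that the fits **generate slope** $\Lambda_n$ if, for each $\delta>0$, with high probability every $\phi\in\operatorname{Lip}(\Lambda_n,\log n)$ is within uniform distance $\delta$ of $F_n^{\vee\wedge}$. The next theorem is the main step of the paper. It requires no smoothness of $f$.

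**Theorem 5.3.** *Let $m\ge2$.*

1. *If $r=O(\log n)$, the fits generate slope $\eta N$ for some $\eta>0$. This remains true if all fits with slope above $3N$ are removed.*
2. *If $\sup_n\Delta_n<\infty$, the fits generate slope $\lambda n^{1/m}$ for some $\lambda>0$. If $\Delta_n\to-\infty$, they do so for every $\lambda>0$.*

*Proof.* In both parts $r=O(\log n)$, so $N$ grows like a power of $n$. Let $\Lambda=\eta N/\tau$, where $\eta\in(0,1]$ is a constant and $\tau\le1$ is either $1$ or a constant multiple of $r^{-1/m}$. Fix $\delta\in(0,1]$.

We verify the hypothesis of Lemma 2.3 with $H=\log n$ and a non-random set $Z$ of $O(\Lambda^m)=O(n)$ points. There are $O(n\log n)$ triples $(y,b,e)$. Fix one, say with $e=e_i$; the case $e=-e_i$ is the same. Fix also an index $j\ne i$. All bounds below are uniform in the triple.

**Step I: Cells in the right position.** Call a round cell *well placed* if its center $z$ satisfies

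$$|z_i-y_i|\le\tau/100\quad\text{and}\quad|z_j-y_j|\ge1/4 .$$

The set $\{x\in\mathcal X:|x_i-y_i|\le\tau/200,\ |x_j-y_j|\ge1/3\}$ has volume at least $\tau/600$. Since $\tau N\to\infty$, every round cell that meets it is well placed for large $n$. Thus any family of round cells covering all of $\mathcal X$ except a volume $\tau/1200$ contains at least $c\tau k$ well placed cells.

**Step II: The chance that one cell succeeds.** Let $Q$ be well placed, with center $z$ and $J=J_Q\ge J_0$. Shrink its $i$th side about the center by the factor $\tau$, obtaining a box $Q'$. Let $a$ and $\omega_{Q'}^2$ be the mean and variance of $f$ on $Q'$. Consider the set $\Gamma$ of affine functions $g$ such that

$$|g(z)-a|\le\eta,\qquad|\partial_ig-2\Lambda|\le\frac\Lambda2,\qquad|\partial_\ell g|\le\frac{\eta N}{100m}\ \ (\ell\ne i,j),\qquad|g(y)-b|\le\delta .$$

Solving $g(y)-g(z)=\nabla g\cdot(y-z)$ for $\partial_jg$ gives, for large $n$,

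$$|\partial_jg|\le4\Big(\log n+B+2+\frac{\eta N}{40}+\frac{\eta N}{100}\Big)\le\frac{\eta N}4 .$$

Since $\eta N\le\Lambda$, every $g\in\Gamma$ satisfies ($\star$). The $i$th side of $Q'$ is at most $2\tau/N$ and the others are at most $2/N$, so also $|\theta_{Q'}(g-a)|\le6\eta$.

In the coordinates $\theta_{Q'}$, the set $\Gamma$ has volume at least $c\eta^m\delta/N$. Indeed, each of the $m$ coordinates other than $\theta_j$ ranges over an interval of length at least $c\eta$. Once these are fixed, $\theta_j$ ranges over an interval of length at least $\delta/N$.

With conditional probability $\tau^J$ all observations of $Q$ fall in $Q'$, and they are then independent and uniform on $Q'$. Lemma 4.4(1) therefore gives

$$\mathbb P\big(\hat g_Q\text{ satisfies }(\star)\,\big|\,\mathcal G\big)\ge\frac cN\,\tau^J\exp\big\{-C_0J(36\eta^2+\omega_{Q'}^2)\big\}.\tag{5.1}$$

**Step III: Proof of (1).** Let $r\le A\log n$. Take $\tau=1$, so that $Q'=Q$, and take $\eta$ with $74AC_0\eta^2\le\frac14$. For any continuous $f_0$,

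$$\sum_{Q\text{ round}}\operatorname{vol}(Q)\,\omega_Q^2\le2\int(f-f_0)^2+o(1).$$

So the left side tends to zero. Together with Lemma 4.2, this shows that with high probability the standard cells with $\omega_Q\le\eta$ cover all but a volume $1/1200$. This event belongs to $\mathcal G$ and does not depend on the triple.

On this event at least $ck$ such cells are well placed, and for each of them (5.1) is at least $cN^{-1}n^{-1/4}$. Since $k/N\ge\sqrt k$, the conditional probability that all fail is at most $\exp(-cn^{1/4}/\sqrt r)$. A union bound over the triples and Lemma 2.3 prove (1). The fits used satisfy ($\star$), so their slopes are at most $3\Lambda\le3N$.

**Step IV: Proof of (2).** Let $\beta=\exp\{-C_0(36+B^2)\}$, and let $\alpha$ be as in Lemma 4.5(2). Take

$$\eta=1,\qquad\lambda=\beta/\alpha,\qquad\tau=r^{-1/m}/\lambda ,$$

so that $\Lambda=\lambda n^{1/m}$. The right side of (5.1) is at least $cN^{-1}s^J$, where $s=\beta\tau=\alpha r^{-1/m}$. By Lemma 4.5,

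$$R_n:=\frac{\tau k}{N}\,G_n(s)=\frac{D_n(\alpha)}{\lambda r}\quad\text{satisfies}\quad\frac{R_n}{(\log n)^2}\to\infty .$$

Consider first the balanced grid. Since $e^{-cr}=o(\tau)$, with high probability the round cells cover all but a volume $\tau/1200$. Also $s^J\ge G_n(s)$. On this event, the conditional probability that no fit satisfies ($\star$) is at most $e^{-cR_n}$.

For the regular grid, temporarily give the sample size a Poisson distribution with mean $n$. The cells become independent, with Poisson counts $J$ of mean $r$. Because $m\ge2$ we have $rs\to\infty$, and so eventually

$$\mathbb E[s^J;J\ge J_0]=G_n(s)\,\mathbb P\big(\mathrm{Poisson}(rs)\ge J_0\big)\ge\tfrac12G_n(s).$$

The probability of failure is again at most $e^{-cR_n}$. Conditioning on the sample size being $n$ multiplies this bound by at most $C\sqrt n$.

For both grids, a union bound over the triples and Lemma 2.3 finish the proof. If $\Delta_n\to-\infty$, then $\alpha$, and hence $\lambda$, is arbitrary. ■

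## 6. `RIESZVAR(i)`

The algorithm returns a member of the set $\mathcal S_n$ of minimizers of $\|Y-g\|_n$ over $g\in F_n^{\vee\wedge}$. It prescribes no rule for ties, so we allow any.

**Definition 6.1.** `RIESZVAR(i)` *is **consistent in sample** at $f$ if $\max_{\hat f\in\mathcal S_n}\|\hat f-f\|_n=o_p(1)$. It is **consistent in measure** at $f$ if $\max_{\hat f\in\mathcal S_n}d(\hat f,f)=o_p(1)$.*

The theorems of this section concern the model of Definition 3.1 and either grid of Definition 4.1, with $N\to\infty$ and $r\to\infty$.

**Theorem 6.2.** *If $f$ is Lipschitz, the following are equivalent.*

1. `RIESZVAR(i)` *is consistent in sample at $f$.*
2. `RIESZVAR(i)` *is consistent in measure at $f$.*
3. $\Delta_n\to\infty$.

*Moreover, if (3) fails, then (1) and (2) fail at every bounded Borel $f$, and even $\min_{\hat f\in\mathcal S_n}\|\hat f-f\|_n$ does not tend to zero in probability.*

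*Proof.* Assume (3). By Lemma 5.2, all $\hat f\in\mathcal S_n$ satisfy $\|Y-\hat f\|_n\le\|\varepsilon\|_n+o_p(1)$. Now apply Lemma 5.1 and Theorem 3.2 to the worst member of $\mathcal S_n$ for each of the two errors. This gives (1) and (2).

Assume that (3) fails, and pass to a subsequence on which $\Delta_n$ is bounded above. Then $m\ge2$, and by Theorem 5.3 the fits generate slope $\Lambda=\lambda n^{1/m}$ for some $\lambda>0$. Define

$$\psi(x)=\min_t\big(Y_t+\Lambda|x-\mathbf X_t|_\infty\big),\qquad S=\{x\in\mathcal X:\psi(x)\ge B+3\}.$$

Since $\max_t|Y_t|=O_p(\sqrt{\log n})$, with high probability the function $(\psi\wedge(B+3))-1$ lies in $\operatorname{Lip}(\Lambda,\log n)$ and is within distance $1$ of some $g\in F_n^{\vee\wedge}$. Then $g(\mathbf X_t)\le Y_t$ for all $t$, and $g\ge f+1$ on $S$. By Lemma 3.3, every $\hat f\in\mathcal S_n$ satisfies $\hat f\vee g\in\mathcal S_n$ and

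$$\|\hat f-f\|_n^2\ge\frac1n\#\{t:\mathbf X_t\in S\},\qquad d(\hat f\vee g,f)\ge\operatorname{vol}(S).\tag{6.1}$$

For each fixed $x$,

$$\mathbb P\big(Y_1+\Lambda|x-\mathbf X_1|_\infty<B+3\big)\le(2/\Lambda)^m\,\mathbb E\big[\big((2B+3-\varepsilon_1)^+\big)^m\big]=C/n .$$

Hence $\mathbb E\operatorname{vol}(S)\ge(1-C/n)^n$, and $\mathbb P(\mathbf X_1\in S)\ge\mathbb P(\varepsilon_1\ge2B+3)(1-C/n)^{n-1}$. The two right sides in (6.1) lie in $[0,1]$ and have means bounded away from zero. So neither tends to zero in probability. ■

In particular, when (3) fails no rule for ties can give uniform convergence, even for $f=0$. The proof also shows that the order $n^{1/m}$ in Theorem 3.2 cannot be raised. For any $\lambda>0$, the same argument applies to the non-random functions $b+2\Lambda e\cdot(x-y)$ suggested by Lemma 2.3, whose steepness index is at most $2\lambda n^{1/m}+1$.

Below the threshold the failure is complete.

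**Theorem 6.3.** *If $\Delta_n\to-\infty$, then for every bounded Borel $f$ and any $\hat f_n\in\mathcal S_n$ we have $\|Y-\hat f_n\|_n\to0$ and $\|\hat f_n-f\|_n\to\sigma$ in probability.*

*Proof.* Fix $M,\lambda,\delta>0$, let $\Lambda=\lambda n^{1/m}$, and put

$$\psi(x)=M\wedge\min_t\big([Y_t]_M+\Lambda|x-\mathbf X_t|_\infty\big).$$

Then $\psi\in\operatorname{Lip}(\Lambda,M)$. We have $\psi(\mathbf X_t)=[Y_t]_M$ unless another regressor lies within $2M/\Lambda$ of $\mathbf X_t$, an event of probability at most $(4M/\lambda)^m$. Thus $\mathbb E\|[Y]_M-\psi\|_n^2\le4M^2(4M/\lambda)^m$. By Theorem 5.3, with high probability

$$\|Y-\hat f_n\|_n\le\|Y-[Y]_M\|_n+\|[Y]_M-\psi\|_n+\delta .$$

Taking $M$ large, then $\lambda$ large, and $\delta$ small proves the first limit. The second follows because $\|Y-f\|_n\to\sigma$. ■

We turn to regression functions that are not Lipschitz. For these a grid can also be too coarse.

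**Example 6.4.** Let $m\ge2$ and $\limsup r/\log n=\infty$. We construct a continuous $f$ at which the algorithm is consistent in neither sense.

Put $\omega_j=100^{-j}$. Choose $n_1<n_2<\cdots$ so that the corresponding values $N_j$ and $r_j$ satisfy

$$\sqrt{\frac{\log n_j}{r_j}}\le\frac{\omega_j}{j}\qquad\text{and}\qquad1+2\pi\sum_{i<j}\omega_iN_i\le\frac{\omega_jN_j}{100}.$$

Define

$$f(x)=x_1+\sum_{j=1}^\infty\omega_j\sin(2\pi N_jx_1).$$

Let $n=n_j$. By Lemma 4.2, with high probability all cells are standard. The cuts orthogonal to the first axis are at the points $\ell/N$ for the regular grid. For the balanced grid they are uniformly within $O_p(n^{-1/2})$ of these points, and $Nn^{-1/2}\le r^{-1/2}\to0$ because $m\ge2$.

So in the rescaled coordinates $U$ of each cell, the $j$th term of the series is $-\omega_j\sin(2\pi U_1)+o_p(\omega_j)$, uniformly over the cells. The terms before it, including $x_1$, vary by at most $\omega_j/50$ on the cell. The terms after it total at most $\omega_j/99$ in absolute value. With high probability, then, on every cell $f$ is within $\omega_j/10$ of a constant minus $\omega_j\sin(2\pi U_1)$. The population regression coefficient of $U_1$ is therefore at most

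$$-12\,\omega_j\int_{-1/2}^{1/2}u\sin(2\pi u)\,du+\frac{3\omega_j}{10}=\Big(\frac3{10}-\frac6\pi\Big)\omega_j<-\omega_j .$$

By Hoeffding's inequality and normal tail bounds, with high probability the averages of $V_tV_t'$ and $V_tY_t$ in every cell are within $C\sqrt{\log n/r}=o(\omega_j)$ of their conditional means. The OLS coefficients are then within $o(\omega_j)$ of the population coefficients. So every fit is decreasing in $x_1$, and hence so is every $g\in F_n^{\vee\wedge}$.

However, $f(x+e_1/2)-f(x)\ge2/5$ whenever $x_1\le1/2$. It follows that with high probability $d(g,f)\ge1/5$ for all $g\in F_n^{\vee\wedge}$, and consistency in measure fails. Along this subsequence $\Delta_n\to\infty$. By Lemma 5.1 and Theorem 3.2, consistency in sample would imply consistency in measure along it, so consistency in sample fails too. ■

We can now identify the grids that work for every bounded regression function.

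**Theorem 6.5.** *For $m\ge2$ the following are equivalent.*

1. `RIESZVAR(i)` *is consistent in both senses at every bounded Borel $f$.*
2. *At every continuous $f$ it is consistent in at least one of the two senses.*
3. *$\Delta_n\to\infty$ and $r=O(\log n)$.*

*Proof.* Clearly (1) implies (2). Theorem 6.2 and Example 6.4 show that (2) implies (3).

Assume (3), and let $\delta>0$. Choose a Lipschitz function $\phi$ with $\int(\phi-f)^2<\delta^2$. With high probability $\|\phi-f\|_n\le\delta$, and by Theorem 5.3(1) some $g\in F_n^{\vee\wedge}$ satisfies $\|g-\phi\|_\infty\le\delta$. Therefore all $\hat f\in\mathcal S_n$ satisfy $\|Y-\hat f\|_n\le\|\varepsilon\|_n+o_p(1)$. Lemma 5.1 and Theorem 3.2 give (1). ■

## 7. Two modifications

The condition $\Delta_n\to\infty$ entered the consistency proofs only through the steepness index, and the index can be bounded directly. The second method below is in the spirit of Module II′ as it is used in Example 7.5 of Aliprantis, Harris, and Tourky (2004).

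**Corollary 7.1.** *In the model of Definition 3.1, take either grid with $N\to\infty$ and $r\to\infty$.*

1. *Suppose that the fits with slope above $3N$ are discarded before the minimization. The algorithm is then consistent in both senses at every Lipschitz $f$. If $m\ge2$ and $r=O(\log n)$, it is so at every bounded Borel $f$.*
2. *Suppose that the minimization is restricted to sup-inf combinations of at most $q_n=o(n^{1/m})$ distinct fits. The algorithm is then consistent in both senses at every continuous piecewise linear $f$ with at most $\liminf q_n$ components on $\mathcal X$. If $q_n\to\infty$, it is so at every Lipschitz $f$.*

*Proof.* The fits used by the estimator have steepness index at most $3N=o(n^{1/m})$ in (1), and at most $q_n$ in (2). By Theorem 3.2, it suffices to find an admissible $g_n$ with $\|g_n-f\|_n=o_p(1)$.

For Lipschitz $f$, Lemmas 2.4 and 5.2 reach any given accuracy with a bounded number of fits of bounded slope. For bounded Borel $f$, use Theorem 5.3(1) as in the last proof. Finally, a continuous piecewise linear function on $\mathcal X$ is a sup-inf combination of its components (Ovchinnikov, 2002). These components belong to $\mathcal T$, so Lemma 5.2 supplies one approximating fit for each. ■
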